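\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\srf}{\mathrm{SRF}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Min-max Error Bounds for High-dimensional Super-resolution\\ of Clusters in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of point sources on the $d$-dimensional torus, $d\ge2$, from Fourier coefficients on $\{-N,\dots,N\}^d$ known up to an error $\epsilon$. The sources form separated clusters of size $h\ll1/N$ with at most $\ell$ nodes each. For clusters of arbitrary geometry the min-max error scales like $\srf^{2\ell-1}\epsilon$, where $\srf=1/(Nh)$. Diab and Batenkov asked what the exponent becomes for clusters in general position. We determine it up to an additive constant depending only on $d$. Let $q$ be the least integer with
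\[
\binom{q+d}{d}\ge(d+2)\ell .
\]
If the cluster shapes stay away from a certain algebraic hypersurface, the off-grid min-max error is $O(\srf^{q+1}\epsilon)$, uniformly in the amplitudes. Conversely, excluding a set of shapes of small measure never brings it below the order $\srf^{q-d}\epsilon$, even for positive sources. The optimal exponent is therefore $(d!\,(d+2)\ell)^{1/d}+O(d)$. The factor $d+2$ exceeds the number of parameters of a source, and for $d\ge3$ it is smaller than the factor $2^d$ given by Hankel and Kruskal-type arguments. If general position means only that the discrete moment order takes its minimal value $m$, the exponent is exactly $2m+1$, also on the grid.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\TT^d:=(\RR/2\pi\ZZ)^d$ with $d\ge2$, and let $\Gg_N:=\{-N,\dots,N\}^d$. In the super-resolution problem, a spike train $f=\sum_j a_j\delta_{x_j}$ with nodes $x_j\in\TT^d$ and amplitudes $a_j\in\CC$ has to be recovered from the values
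\begin{equation}\label{eq:samples}
\hat f(\omega):=\sum_j a_je^{\imath\langle\omega,x_j\rangle},\qquad\omega\in\Gg_N,
\end{equation}
which are known up to an error $\epsilon$. We assume that the nodes form separated clusters, each consisting of at most $\ell$ points in a cube of side $h$, and that the super-resolution factor $\srf:=1/(Nh)$ is large. The min-max error of a class of signals is the worst-case error of the best recovery method on that class. Our goal is to find its scaling when the clusters are known to be in general position.

For $d=1$ the min-max error scales like $\srf^{2\ell-1}\epsilon$, see \cite{DN15,LL21,BGY21}, following \cite{Don92}. Without a geometric prior the exponent is the same in every dimension, because the nodes may be collinear \cite{LZ21,DB26}. The conditioning of the Vandermonde matrix of a \emph{given} cluster, however, depends on its geometry \cite{KN20,Li24}. Diab and Batenkov \cite{DB24,DB26} showed that the normalized smallest singular value scales like $\srf^{-\mu}$, where the discrete moment order $\mu$ is the least degree in which polynomials interpolate arbitrary data on the cluster. For a generic cluster, $\mu$ is of order $\ell^{1/d}$.

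In \cite[Section 8.4]{DB26} they raised the problem of finding the min-max error over clusters in general position. They expected an exponent far below $2\ell-1$ and closer to the moment order of $2\ell$ generic nodes. They also identified the obstacle. The min-max error is governed by differences of two signals, and the union of two generic clusters need not be generic. A prior restricts each cluster separately, and the worst pair is chosen afterwards.

Write $p_t:=\binom{t+d}{d}$ for the number of moments of degree at most $t$. The known results suggest three different exponents $t$, each of the form $p_t\approx c\,\ell$. Treating the union as generic gives $c=2$. Counting the parameters of a cluster gives $c=d+1$. This is the threshold at which confluent Vandermonde matrices reach full rank \cite{AH95}, and at which the moments determine a measure with generic nodes \emph{and generic amplitudes} \cite{COV17a}. Finally, the uniqueness criteria that hold for all amplitudes, which rest on Hankel matrices or on Kruskal's theorem \cite{COV17b,MO20}, require $t\approx2\mu$, that is, $c=2^d$.

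In this work we prove that the correct value is $c=d+2$. Put
\begin{equation}\label{eq:q}
q:=\min\{t:\ p_t\ge(d+2)\ell\}.
\end{equation}
Theorem~\ref{thm:main} shows that a generic prior achieves the exponent $q+1$, and that no prior containing nearly all cluster shapes achieves an exponent below $q-d$. Since $(t+1)^d\le d!\,p_t\le(t+d)^d$, the optimal exponent is
\[
\big(d!\,(d+2)\,\ell\big)^{1/d}+O(d).
\]
Both bounds are off-grid and allow several clusters, and the lower bound holds for positive sources. We also settle the problem for the weaker notion of general position used in \cite{DB26}, namely that $\mu$ takes its minimal value $m$. There the exponent is exactly $2m+1$, on and off the grid (Theorem~\ref{thm:moment}). For instance, if $d=3$ and $\ell=1000$, the exponent is $1999$ for arbitrary clusters, $35$ for clusters of minimal moment order, and between $27$ and $31$ for generic clusters. The moment order of $2\ell$ generic nodes is $21$.

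The number $d+2$ has a simple interpretation. Once the nodes of one cluster are fixed, an adversary who wants to match $p_t$ moments can still choose its $\ell$ amplitudes and the $(d+1)\ell$ parameters of a second cluster. This count proves neither bound. For $d=1$ it wrongly predicts the exponent $3\ell$, and in every dimension collinear nodes solve the moment equations up to degree $2\ell-2$, however overdetermined they are.

The closest earlier result is due to Angelini and Chiantini \cite[Theorem 3.1 and Example 3.4]{AC20}. In the language of Waring decompositions, they found the exact largest $\ell$ for which the moments of degree at most $t$ determine every complex measure supported on $\ell$ generic points of the plane. It is asymptotic to $p_t/4$, so the noiseless threshold was known for $d=2$. This is the one dimension in which $d+2=2^d$. For $d\ge3$, the amplitude-independent criteria that we know of \cite{COV17b,MO20,AC20} stop at $\ell\sim2^{-d}p_t$ as $t\to\infty$. Our argument reaches $\ell\sim p_t/(d+2)$ when both clusters are generic. It reaches $\ell\sim p_t/(2d+2)$ when the competing measure is arbitrary (Theorem~\ref{thm:onesided}).

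Section~\ref{sec:pre} contains the definitions, and Section~\ref{sec:outline} states the main result and outlines its proof. The algebraic parts of the upper and lower bounds are proved in Sections~\ref{sec:unions} and~\ref{sec:balanced}. The min-max error bounds are derived in Section~\ref{sec:minmax}.

\section{Preliminaries}\label{sec:pre}

Let $\Pi_t$ be the space of polynomials of total degree at most $t$ in $d$ variables, so that $\dim\Pi_t=p_t$, and let $\Pi_{-1}:=\{0\}$. Coefficients are complex, except in Section~\ref{sec:balanced} where they are real. A polynomial $P$ is \emph{singular} on a set if $P$ and $\nabla P$ vanish there. We write $\nu(\phi):=\int\phi\,d\nu$, and we say that $\nu$ \emph{annihilates} a space $V$ if $\nu(P)=0$ for all $P\in V$.

A \emph{configuration} is a tuple of distinct points, which we identify with a set when convenient. A property holds for \emph{generic} configurations if it holds outside the zero set of a nonzero polynomial.

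\begin{definition}[Discrete moment order]
For a configuration $A$, $\mu(A)$ is the least $t$ such that the functionals $P\mapsto P(z)$, $z\in A$, are linearly independent on $\Pi_t$.
\end{definition}

Off the grid, a node of one cluster may approach a node of the other, and derivatives appear in the limit. We therefore need slightly more than a bound on $\mu(A\cup B)$.

\begin{definition}[Regular pair]\label{def:regular}
Two configurations $A,B$ form a \emph{$t$-regular pair} if the functionals
\[
P\mapsto P(z)\quad(z\in A\cup B),\qquad P\mapsto\partial_jP(z)\quad(z\in A\cap B,\ 1\le j\le d)
\]
are linearly independent on $\Pi_t$. In particular, $\mu(A\cup B)\le t$ for such a pair.
\end{definition}

As in \cite{DB26}, we fix distinct reference points $r_1,\dots,r_M\in\TT^d$ for the clusters. Distances are measured in the maximum norm, with wrap-around on $\TT^d$. Let $\qq:=[0,1]^d$. A geometric prior is a set $\Kk\subset\qq^\ell$ of configurations, which are the allowed cluster shapes.

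\begin{definition}
$\Rr(\Kk,h)$ is the set of signals
\[
f=\sum_{i=1}^M\sum_{z\in A_i}a_{i,z}\,\delta_{r_i+hz},\qquad A_1,\dots,A_M\in\Kk,\quad a_{i,z}\in\CC .
\]
The amplitudes are unrestricted and may vanish.
\end{definition}

\begin{definition}[Min-max error]
For $y\in\CC^{\Gg_N}$ put $\|y\|_N^2:=|\Gg_N|^{-1}\sum_\omega|y_\omega|^2$. For a finite measure $f$ on $\TT^d$ put
\[
\|f\|_h:=\sup\big\{|f(\phi)|:\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1/h\big\}.
\]
The min-max error is
\[
\EE(\Kk):=\inf_\varphi\ \sup_{f\in\Rr(\Kk,h)}\ \sup_{\|y-\hat f\|_N\le\epsilon}\|\varphi(y)-f\|_h ,
\]
where $\varphi$ ranges over all maps from data to finite measures.
\end{definition}

The norm $\|\cdot\|_h$ is the bounded Lipschitz norm at the scale of a cluster. It measures both amplitude errors and node errors, the latter relative to $h$. For signals on a grid whose step is a fixed fraction of $h$, it is equivalent to the $\ell^2$ norm of the amplitudes used in \cite{DB26}. Constants, including those implied by $\lesssim$ and $\gtrsim$, may depend on $d$, $\ell$, $\Kk$ and the reference points, but not on $N$, $h$ or $\epsilon$.

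We use two theorems of Alexander and Hirschowitz. The second is needed only for Theorem~\ref{thm:onesided}.

\begin{theorem}[\cite{AH95,AH00}]\label{thm:AH}
Let $A$ be a generic configuration of $k\ge1$ points in $\CC^d$.
\begin{enumerate}
\item For $t\ge3$, being singular on $A$ imposes $\min\{p_t,(d+1)k\}$ independent conditions on $\Pi_t$, unless $(d,t,k)$ is one of $(2,4,5)$, $(3,4,9)$, $(4,3,7)$, $(4,4,14)$.
\item There is $t_0=t_0(d)$ such that for $t\ge t_0$, the vanishing of all derivatives of order at most two on $A$ imposes $\min\{p_t,p_2k\}$ independent conditions on $\Pi_t$.
\end{enumerate}
\end{theorem}

If $p_{t-1}\ge(d+2)k$, then $t\ge3$ and none of the four exceptions occurs. In that case the values and gradients at $k$ generic points are linearly independent on $\Pi_t$.

\section{Main result and proof outline}\label{sec:outline}

When $Nh$ is small, the moments of degree $t$ of a rescaled cluster enter the data with the factor $(Nh)^t$. We therefore have to find the degree in which two generic clusters can no longer have equal moments. There are three steps.

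\begin{enumerate}
\item Suppose that two clusters keep equal moments along a family in which each of them moves freely. Differentiating twice shows that the velocities of the nodes form a maximal isotropic subspace for the Hessians of any polynomial singular at the nodes. Multiplying the polynomial by affine functions then forces these Hessians to vanish, and this forces the polynomial to vanish. Such polynomials are defined by fewer than $(d+2)\ell$ linear conditions, which bounds the degree (Section~\ref{sec:unions}).

\item In slightly lower degree we construct such families, with real nodes and positive amplitudes. In the plane we use the two colours of a checkerboard. In dimension $d$ we place $(d-1)$-dimensional solutions on $d+1$ nearby parallel hyperplanes. Together their normal derivatives account for one more hyperplane, so that $d+1$ slices gain $d+2$ degrees (Section~\ref{sec:balanced}).

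\item A Taylor expansion and the near-orthogonality of different clusters transfer both statements to the Fourier data (Section~\ref{sec:minmax}).
\end{enumerate}

\begin{theorem}[Min-max error in general position]\label{thm:main}
Let $d\ge2$ and $\ell\ge1$, and let $q$ be given by \eqref{eq:q}.
\begin{enumerate}
\item There is a nonzero polynomial $D$ in $d\ell$ variables with the following property. For every compact $\Kk\subset\qq^\ell$ on which $D$ does not vanish, there are constants $N_0,C_0$ such that for $N\ge N_0$, $\srf\ge C_0$ and all $\epsilon>0$,
\[
\EE(\Kk)\lesssim\srf^{\,q+1}\epsilon .
\]
\item There is $\gamma=\gamma(d,\ell)>0$ such that for every set of configurations $\Kk\subset\qq^\ell$ of Lebesgue measure greater than $1-\gamma$, for $\srf\ge1$ and all $\epsilon>0$,
\[
\EE(\Kk)\gtrsim\srf^{\,q-d}\epsilon .
\]
This remains true if the amplitudes are required to be nonnegative.
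\end{enumerate}
\end{theorem}

The zero set of $D$ has measure zero. Hence both parts apply to $\Kk=\{A\in\qq^\ell:|D(A)|\ge\eta\}$ for every sufficiently small $\eta>0$.

\section{Unions of generic clusters}\label{sec:unions}

In this section we work over $\CC$ and prove the following.

\begin{theorem}[Generic pairs are regular]\label{thm:regular}
Let $p_{t-1}\ge(d+2)\ell$. There is a nonzero polynomial $D$ on $(\CC^d)^\ell$ such that any $A,B$ with $D(A)\ne0$ and $D(B)\ne0$ are configurations and form a $t$-regular pair.
\end{theorem}

The condition is imposed on $A$ and $B$ separately, so $B$ may depend on $A$ in any way. Differentiating a family of decompositions is a classical device, which goes back to Terracini. Second derivatives are used in \cite{CC02,COV17a} to study decompositions with generic amplitudes. The next lemma is what allows us to treat arbitrary amplitudes. Its use of multiplication operators is reminiscent of the shift invariance behind ESPRIT.

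\begin{lemma}\label{lem:isotropic}
Let $Z=X\sqcup Y\subset\CC^d$ be a finite set, and let $H_z$, $z\in Z$, be symmetric $d\times d$ matrices. Let $\Gamma\subset(\CC^d)^Z$ be a subspace whose projections to $(\CC^d)^X$ and to $(\CC^d)^Y$ are both onto. If
\begin{equation}\label{eq:isotropic}
\sum_{z\in Z}\lambda(z)\,u_z^TH_zv_z=0\qquad\text{for all }u,v\in\Gamma,\ \lambda\in\Pi_1,
\end{equation}
then $H_z=0$ for every $z\in Z$.
\end{lemma}

\begin{proof}
Let $\Gamma^\perp$ be the orthogonal complement of $\Gamma$ for the bilinear form $\sum_zu_z^TH_zv_z$, and let $R:=\bigoplus_z\ker H_z$. We claim that
\[
\Gamma^\perp=\Gamma+R .
\]
The inclusion $\supset$ follows from \eqref{eq:isotropic} with $\lambda=1$. Conversely, given $w\in\Gamma^\perp$, choose $u\in\Gamma$ that agrees with $w$ on $X$. Then $w-u$ lies in $\Gamma^\perp$ and is supported on $Y$. Since $\Gamma$ projects onto $(\CC^d)^Y$, we get $H_y(w-u)_y=0$ for all $y\in Y$. Thus $w-u\in R$, which proves the claim.

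Let polynomials act on $(\CC^d)^Z$ by $(Pu)_z:=P(z)u_z$. For $\lambda\in\Pi_1$ we have $\lambda\Gamma\subset\Gamma^\perp$ by \eqref{eq:isotropic}, and $\lambda R\subset R$. By the claim, $\Gamma^\perp$ is invariant under $\Pi_1$, and hence under all polynomials. Choose $P$ equal to $1$ at $z$ and to $0$ on the rest of $Z$. For $u,v\in\Gamma$ we have $Pu\in\Gamma^\perp$, that is, $u_z^TH_zv_z=0$. The vectors $u_z$ and $v_z$ are arbitrary, so $H_z=0$.
\end{proof}

\begin{definition}
Fix $t\ge1$ and integers $k,r,s\ge0$ with $r+s\ge1$. Let $\Sigma_{k,r,s}$ be the quasi-affine variety of tuples $(S,X,Y,\rho,\sigma)$ with the following properties. The configurations $S,X,Y$ in $\CC^d$ are mutually disjoint and have $k,r,s$ points, $\rho\in(\CC\setminus\{0\})^{r+s}$, $\sigma\in\CC^{(d+1)k}$, and
\[
\sum_{z\in X\cup Y}\rho_zP(z)+\sum_{z\in S}\Big(\sigma_{z,0}P(z)+\sum_{j=1}^d\sigma_{z,j}\partial_jP(z)\Big)=0\qquad\text{for all }P\in\Pi_t .
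\]
An irreducible component of $\Sigma_{k,r,s}$ is \emph{bi-dominant} if its projections to $(S,X)\in(\CC^d)^{k+r}$ and to $(S,Y)\in(\CC^d)^{k+s}$ both have Zariski dense image.
\end{definition}

The term is taken from \cite{EHS12}, where bi-dominant families with arithmetically Gorenstein union are classified in dimension three.

\begin{proposition}\label{prop:bidominant}
If $r\ge s$ and $\Sigma_{k,r,s}$ has a bi-dominant component, then $p_{t-1}<(d+1)(k+s)+r$.
\end{proposition}

\begin{proof}
By generic smoothness, the component has a smooth point at which both projections are submersions. Keeping $S$ fixed near this point, we obtain a complex manifold $\Theta$ on which $\theta\mapsto X(\theta)$ and $\theta\mapsto Y(\theta)$ are submersions. Put $Z:=X\cup Y$. For every $P\in\Pi_t$ that is singular on $S$,
\begin{equation}\label{eq:zero}
\sum_{z\in Z}\rho_z(\theta)\,P(z(\theta))=0\qquad\text{for all }\theta\in\Theta .
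\end{equation}
Let $\Gamma(\theta)\subset(\CC^d)^Z$ be the space of velocities $(\dot z)_{z\in Z}$ along tangent vectors at $\theta$. It projects onto $(\CC^d)^X$ and onto $(\CC^d)^Y$. Define
\[
L(\theta):=\{P\in\Pi_{t-1}:\ P\text{ is singular on }S\cup Z(\theta)\}.
\]

\emph{Step 1: a lower bound for $\dim L(\theta)$.} Differentiating \eqref{eq:zero} with $P$ fixed gives
\begin{equation}\label{eq:first}
\sum_{z\in Z}\big(\dot\rho_zP(z)+\rho_z\nabla P(z)^T\dot z\big)=0 .
\end{equation}
Note that $r\ge1$. Let $P\in\Pi_{t-1}$ be singular on $S\cup Y$ and vanish at the first $r-1$ points of $X$. By \eqref{eq:zero} it vanishes at the last point as well. Then \eqref{eq:first} reads $\sum_{x\in X}\rho_x\nabla P(x)^T\dot x=0$. The velocities $\dot x$ are arbitrary, so $P$ is singular on $X$. Therefore
\begin{equation}\label{eq:dimL}
\dim L(\theta)\ge p_{t-1}-(d+1)(k+s)-(r-1).
\end{equation}

\emph{Step 2: the Hessians vanish.} Let $P\in L(\theta)$ and $\lambda\in\Pi_1$. The polynomial $\lambda P\in\Pi_t$ is singular on $S\cup Z(\theta)$, and its Hessian at $z\in Z(\theta)$ is $\lambda(z)\nabla^2P(z)$. Apply \eqref{eq:zero} to $\lambda P$ and differentiate twice at $\theta$. All terms containing a value or a gradient of $\lambda P$ drop out, and we are left with
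\begin{equation}\label{eq:second}
\sum_{z\in Z}\lambda(z)\,\rho_z\,u_z^T\nabla^2P(z)\,v_z=0\qquad\text{for all }u,v\in\Gamma(\theta).
\end{equation}
Lemma~\ref{lem:isotropic} with $H_z=\rho_z\nabla^2P(z)$ shows that $\nabla^2P=0$ on $Z(\theta)$.

\emph{Step 3: $L(\theta)=\{0\}$.} Replace $\Theta$ by a connected open subset on which $L(\theta)$ has constant dimension and a basis depending holomorphically on $\theta$. Let $P_\theta$ be a member of this basis, and let $\dot P$ be its derivative along a tangent vector. Since $S$ is fixed, $\dot P$ is singular on $S$. Differentiating $P_\theta(z(\theta))=0$ and $\nabla P_\theta(z(\theta))=0$, and using Step 2, we get
\[
\dot P(z)=-\nabla P_\theta(z)^T\dot z=0,\qquad\nabla\dot P(z)=-\nabla^2P_\theta(z)\,\dot z=0\qquad(z\in Z).
\]
Thus $\dot P\in L(\theta)$. The map $\theta\mapsto L(\theta)$ into the Grassmannian has zero differential, so it is constant. A polynomial in this fixed space vanishes at the first point of $X(\theta)$ for every $\theta$. These points fill an open subset of $\CC^d$, so the polynomial is zero. The proposition now follows from \eqref{eq:dimL}.
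\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Consider the finitely many triples $(k,r,s)$ with $r+s\ge1$, $k+r\le\ell$ and $k+s\le\ell$. If $r\ge s$, then
\[
(d+1)(k+s)+r\le(d+2)\ell\le p_{t-1},
\]
so $\Sigma_{k,r,s}$ has no bi-dominant component by Proposition~\ref{prop:bidominant}. The same holds for $r<s$ by symmetry. Hence on each component of each $\Sigma_{k,r,s}$ some nonzero polynomial in $(S,X)$ alone, or in $(S,Y)$ alone, vanishes identically. Let $D$ be the product of these polynomials, evaluated at all ordered sub-tuples of the appropriate length of an $\ell$-tuple. We include one more nonzero factor, whose non-vanishing ensures that the $\ell$ points are distinct and that their values and gradients are independent on $\Pi_t$. It exists by Theorem~\ref{thm:AH}.

Let $D(A)D(B)\ne0$, and suppose that the functionals of Definition~\ref{def:regular} satisfy a nontrivial relation on $\Pi_t$. Put $S:=A\cap B$. Let $X\subset A\setminus S$ and $Y\subset B\setminus S$ consist of the points with a nonzero coefficient. The last factor of $D$ rules out $X\cup Y=\emptyset$. So the relation is a point of one of the varieties $\Sigma_{k,r,s}$ above, and the polynomial attached to its component vanishes at $(S,X)$ or at $(S,Y)$. This gives $D(A)=0$ or $D(B)=0$, a contradiction.
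\end{proof}

\subsection{Competitors in arbitrary position}

At the cost of a factor of two in the number of moments, noiseless uniqueness needs no assumption on the second measure. This result is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:onesided}
Let $d\ge3$, $t>t_0(d)$ and $p_{t-1}>(2d+2)\ell$. For a generic configuration $A$ of $\ell$ points in $\CC^d$ the following holds. If $f$ is any complex measure with support $A$, and $g$ is a measure with at most $\ell$ atoms that agrees with $f$ on $\Pi_t$, then $g=f$.
\end{theorem}

\begin{proof}
If $g\ne f$, put $X:=A\cap\supp(f-g)$ and $Y:=\supp g\setminus A$. Then $|Y|\le|A\setminus\supp g|\le|X|$. As in the preceding proof, it suffices to show that for $s\le r\le\ell$ no component of $\Sigma_{0,r,s}$ has dense projection to $X$.

Suppose that one does. Choose a smooth point of it at which this projection is a submersion and $X$ is generic in the sense of Theorem~\ref{thm:AH}. The space of velocities at this point contains the graph $\Gamma_0$ of a linear map $T:(\CC^d)^X\to(\CC^d)^Y$. For $u\in\ker T$, identity \eqref{eq:first} shows that the functional $P\mapsto\sum_x\rho_x\nabla P(x)^Tu_x$ on $\Pi_t$ is a combination of evaluations on $X\cup Y$. Values and gradients on $X$ are independent, so $\dim\ker T\le s$. The range of $T$ thus has codimension $ds-dr+\dim\ker T\le s$. Choose at most $s$ coordinate vectors of $(\CC^d)^Y$ that span a complement of this range. Each of them is a standard basis vector $e$ placed at a point $y\in Y$. Together with $\Gamma_0$ they span a space $\Gamma$ that projects onto both $(\CC^d)^X$ and $(\CC^d)^Y$.

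Let $P\in\Pi_{t-1}$ vanish on $X$, be singular on $Y$, and satisfy $\nabla^2P(y)e=0$ for the chosen pairs $(y,e)$. These are at most $r+(d+1)s+ds\le(2d+2)r$ linear conditions. By \eqref{eq:first}, $P$ is singular on $X$, so \eqref{eq:second} holds on $\Gamma_0$. It extends to $\Gamma$, because the added vectors are killed by the Hessians. By Lemma~\ref{lem:isotropic}, $\nabla^2P=0$ on $X$. Hence the vanishing of all derivatives of order at most two on $X$ imposes at most $(2d+2)r$ conditions on $\Pi_{t-1}$. This contradicts the second part of Theorem~\ref{thm:AH}, since $p_{t-1}>(2d+2)r$ and $p_2>2d+2$ for $d\ge3$.
\end{proof}

\section{Existence of balanced pairs}\label{sec:balanced}

In this section all points and polynomials are real. We show that Theorem~\ref{thm:regular} is sharp up to a bounded shift of the degree.

\begin{definition}[Balanced pair]
Let $X,Y$ be disjoint configurations in $\RR^d$, and let $V$ be a finite-dimensional space of polynomials.
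\begin{itemize}
\item A \emph{weight} on $(X,Y)$ is a measure $\rho=\sum_{z\in X\cup Y}\rho_z\delta_z$ with $\rho_z>0$ on $X$ and $\rho_z<0$ on $Y$.
\item The pair is \emph{determining} for $V$ if no nonzero $P\in V$ vanishes on $X$ and is singular on $Y$, and no nonzero $P\in V$ vanishes on $Y$ and is singular on $X$.
\item The pair is \emph{balanced} for $V$ if it is determining for $V$ and has a weight that annihilates $V$.
\end{itemize}
\end{definition}

Being determining is a rank condition. It is preserved by small perturbations of the points, and of $V$ within its Grassmannian. Being balanced for $\Pi_t$ is invariant under invertible affine maps.

\begin{theorem}\label{thm:balanced}
Let $d\ge2$, $t\ge0$ and $(d+2)\ell\ge p_{t+d}$. Then there is a pair $(X,Y)$ in $\RR^d$ with $|X|=|Y|=\ell$ that is balanced for $\Pi_t$.
\end{theorem}

We need three lemmas. The first shows that each half of a balanced pair can be moved freely.

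\begin{lemma}[Deformation]\label{lem:deform}
Let $(X,Y)$ be balanced for $V$, with weight $\rho$.
\begin{enumerate}
\item The triples near $(X,Y,\rho)$ whose weight annihilates $V$ form a smooth manifold of balanced pairs. Its projections to $X$ and to $Y$ are submersions.
\item If $V_\tau\to V$ in the Grassmannian as $\tau\to0$, then for small $\tau$ there are pairs balanced for $V_\tau$ that converge to $(X,Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $\Phi(X,Y,\rho):=\rho|_V\in V^*$. Since all $\rho_z\ne0$, the range of the partial differential of $\Phi$ in $(Y,\rho)$ is spanned by the evaluations on $X\cup Y$ and the first derivatives on $Y$. It is all of $V^*$, because the pair is determining. By the implicit function theorem, the equation $\Phi=0$ can be solved for some of the coordinates of $(Y,\rho)$, with $X$, the remaining coordinates and a basis of $V$ as free parameters. The same holds with $X$ and $Y$ exchanged. Both statements follow.
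\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $(X_i,Y_i)$, $0\le i\le n$, be pairs such that the sets $Z_i:=X_i\cup Y_i$ are mutually disjoint, and put
\[
V_i:=\{P\in\Pi_t:\ P\text{ is singular on }Z_0\cup\dots\cup Z_{i-1}\}.
\]
Suppose that $(\bigcup_iX_i,\bigcup_iY_i)$ is determining for $\Pi_t$, and that each $(X_i,Y_i)$ has a weight annihilating $V_i$. Then there is a pair balanced for $\Pi_t$ whose two halves have $\sum_i|X_i|$ and $\sum_i|Y_i|$ points.
\end{lemma}

\begin{proof}
For $n=0$ there is nothing to prove. For $n\ge1$ we merge the last two pairs. Let $\theta_1$ and $\theta_2$ list the points and weights of the pairs $n-1$ and $n$. Let $\Phi_1$ and $\Phi_2$ send such lists to the corresponding functionals on $V:=V_{n-1}$. Then $\Phi_1(\theta_1)=0$, and the range of $d\Phi_1(\theta_1)$ is the annihilator of $V_n$ in $V^*$. This range contains $\Phi_2(\theta_2)$, so $d\Phi_1(\theta_1)u_0+\Phi_2(\theta_2)=0$ for some $u_0$. The map
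\[
G(\tau,u,\theta):=\tau^{-1}\Phi_1(\theta_1+\tau u)+\Phi_2(\theta)
\]
is polynomial in $(\tau,u,\theta)$ and vanishes at $(0,u_0,\theta_2)$. Its differential in $(u,\theta)$ at this point is $(d\Phi_1(\theta_1),d\Phi_2(\theta_2))$. This is onto $V^*$, since a polynomial in $V$ that is singular on $Z_{n-1}\cup Z_n$ is singular on every $Z_i$, and is therefore zero.

Hence for small $\tau>0$ the equation $G=0$ has a solution $(u,\theta)$, which tends to $(u_0,\theta_2)$ as $\tau\to0$. It defines a weight annihilating $V_{n-1}$ on a small perturbation of $(X_{n-1}\cup X_n,Y_{n-1}\cup Y_n)$. The whole union is still determining, and the earlier pairs are unchanged. We conclude by induction on $n$.
\end{proof}

\begin{remark}\label{rem:pad}
If $(X_0,Y_0)$ is balanced for $\Pi_t$, then $V_1=\{0\}$, and Lemma~\ref{lem:glue} applies with any further points $(X_1,Y_1)$. So the size of either half of a pair balanced for $\Pi_t$ can be increased at will.
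\end{remark}

The planar case is a real, positive instance of the Cayley--Bacharach relation on a complete intersection, which also underlies \cite[Example 3.4]{AC20}.

\begin{lemma}[Checkerboard]\label{lem:plane}
For $d=2$ and $t\ge0$ there is a pair balanced for $\Pi_t$ with $|X|=|Y|=n$ and $4n\le p_{t+2}$.
\end{lemma}

\begin{proof}
Write $t+3=a+b$ with $a\le b\le a+1$. On the grid $\{0,\dots,a-1\}\times\{0,\dots,b-1\}$ put
\[
\rho_{(i,j)}:=(-1)^{i+j}\binom{a-1}{i}\binom{b-1}{j}.
\]
Let $X$ and $Y$ consist of the points where $i+j$ is even and odd, respectively. The measure $\rho$ is a product of finite differences of orders $a-1$ and $b-1$, so it annihilates $\Pi_t$.

Let $P\in\Pi_t$ vanish on $X$ and be singular on $Y$. Put $G_1:=\prod_{i<a}(x_1-i)$ and $G_2:=\prod_{j<b}(x_2-j)$. Since $P$ vanishes on the grid, division with remainder gives $P=F_1G_1+F_2G_2$ with $\deg F_1,\deg F_2\le t-a=b-3$. At a grid point $\nabla P=(F_1G_1',F_2G_2')$, so $F_1$ and $F_2$ vanish on $Y$. As $2(b-3)\le t$, we have $\rho(F_j^2)=0$, and the positivity of $\rho$ on $X$ forces $F_j=0$ on $X$. A polynomial of degree less than $a$ that vanishes on the grid is zero, so $P=0$. The same argument applies with $X$ and $Y$ exchanged.

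By Remark~\ref{rem:pad} we may take $n=\lceil ab/2\rceil$. For $t\ge1$ we have $4n\le\frac12(t+3)^2+2\le\frac12(t+3)(t+4)=p_{t+2}$. For $t=0$ we have $4n=4\le p_2$.
\end{proof}

The induction below specializes points to hyperplanes, as in Hirschowitz's Horace method \cite{Hir85}. The additional difficulty is that the points must also carry a weight annihilating $\Pi_t$, and this is supplied by Lemma~\ref{lem:glue}.

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
By Remark~\ref{rem:pad}, it suffices to find a pair balanced for $\Pi_t$ with $|X|=|Y|=n$ and $(d+2)n\le p_{t+d}$. We use induction on $d$, starting from Lemma~\ref{lem:plane}, and for fixed $d\ge3$ induction on $t$. Write points as $(x,w)\in\RR^{d-1}\times\RR$. Let $\Pi'_j$ be the space of polynomials in $x$ of degree at most $j$, and let $p'_j=p_j-p_{j-1}$ be its dimension.

\emph{Step 1: the slices.} Put $e:=\min\{d,t\}$. For $0\le i\le e$ choose a pair $(X_i,Y_i)$ in $\RR^{d-1}$ that is balanced for $\Pi'_{t-i}$, with $|X_i|=|Y_i|=n_i$ and
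\begin{equation}\label{eq:ni}
p'_{t-i}\le(d+1)n_i\le p'_{t-i+d-1}.
\end{equation}
The right inequality is the induction hypothesis. The left one holds because the pair is determining, and vanishing on $X_i$ and being singular on $Y_i$ amount to $(d+1)n_i$ conditions. For a small $\tau>0$, place the $i$-th pair in the hyperplane $w=i\tau$ and call it the $i$-th slice. Put $G_i(w):=\prod_{j<i}(w-j\tau)$. For $0\le i\le e+1$ we claim:
\begin{itemize}
\item[$(*)$] If $P\in\Pi_t$ vanishes on the slices $0,\dots,i-1$, and is singular at all their $Y$-points or at all their $X$-points, then $G_i$ divides $P$.
\end{itemize}
This follows by induction on $i$. Suppose that $P=G_iF$ also satisfies the conditions on the $i$-th slice. Since $G_i(i\tau)\ne0$, the polynomial $F(\cdot,i\tau)\in\Pi'_{t-i}$ vanishes on one half of $(X_i,Y_i)$ and is singular on the other. So it is zero, and $w-i\tau$ divides $F$.

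In the notation of Lemma~\ref{lem:glue}, $(*)$ gives $V_i\subset G_i\Pi_{t-i}$, and this space is annihilated by the weight of the $i$-th slice. If $t\le d$, then $(*)$ with $i=t+1$ shows that the union of the slices is determining for $\Pi_t$, and Lemma~\ref{lem:glue} yields a balanced pair with $n=\sum_in_i$.

\emph{Step 2: the normal derivatives.} Now let $t\ge d+1$, so that $e=d$, and put $t':=t-d-1$. By \eqref{eq:ni}, $\sum_{i=0}^dn_i\ge p'_{t'}$. Hence the tuples of $\sum_in_i$ points of $\RR^{d-1}$ on which some nonzero element of $\Pi'_{t'}$ vanishes form a null set. Preimages of null sets under submersions are null. By the first part of Lemma~\ref{lem:deform}, we may therefore choose the pairs $(X_i,Y_i)$, independently of $\tau$, so that neither $(X_0,\dots,X_d)$ nor $(Y_0,\dots,Y_d)$ lies in this null set.

Select $p'_{t'}$ of the $Y$-points that are unisolvent for $\Pi'_{t'}$. Let $V^Y_\tau$ be the space of $F\in\Pi_{t'}$ such that $F(y,i\tau)=0$ for each selected point $y$, where $i$ is the index of its slice. Define $V^X_\tau$ in the same way. At $\tau=0$ the defining conditions are independent and say that $F(\cdot,0)=0$. Therefore
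\begin{equation}\label{eq:limit}
V^X_\tau\to w\,\Pi_{t'-1},\qquad V^Y_\tau\to w\,\Pi_{t'-1}\qquad\text{as }\tau\to0 .
\end{equation}
Let $P\in\Pi_t$ vanish on all the slices and be singular at their $Y$-points. By $(*)$, $P=G_{d+1}F$ with $F\in\Pi_{t'}$. For $y\in Y_i$ we have $0=\partial_wP(y,i\tau)=G_{d+1}'(i\tau)F(y,i\tau)$, and the roots of $G_{d+1}$ are simple. Thus
\begin{equation}\label{eq:factor}
P\in G_{d+1}V^Y_\tau .
\end{equation}
The same holds with $X$ in place of $Y$.

\emph{Step 3: the remaining points.} Since $t'-1=t-d-2$, induction on $t$ gives a pair $(X',Y')$ in $\RR^d$ that is balanced for $\Pi_{t'-1}$, with $|X'|=|Y'|=n'$ and $(d+2)n'\le p_{t-2}$. If $t'=0$ we take the empty pair. Translate the pair into the half-space $w>1$. Dividing its weight by $w$ shows that it is balanced for $w\,\Pi_{t'-1}$. By \eqref{eq:limit} and the second part of Lemma~\ref{lem:deform}, for small $\tau\in(0,1/d)$ we can perturb it within $w>1$ so that it is balanced for $V^Y_\tau$. Since being determining is an open condition, it is then also determining for $V^X_\tau$.

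Use this pair as the last one in Lemma~\ref{lem:glue}, after the $d+1$ slices, and divide its weight by $G_{d+1}$, which is positive for $w>1$. The new weight annihilates $G_{d+1}V^Y_\tau$, and this space contains $V_{d+1}$ by \eqref{eq:factor}. The union of all the pairs is determining for $\Pi_t$. Indeed, let $P\in\Pi_t$ vanish at all the $X$-points and be singular at all the $Y$-points. Then $P=G_{d+1}F$, where $F\in V^Y_\tau$ vanishes on $X'$ and is singular on $Y'$, so $F=0$. The other case is the same, with $V^X_\tau$. Lemma~\ref{lem:glue} yields a balanced pair with $n=n'+\sum_in_i$.

\emph{Step 4: the count.} There are at most $d+1$ slices and $p'_j$ increases with $j$, so \eqref{eq:ni} gives
\[
(d+2)\sum_{i=0}^en_i\le\Big(1+\frac1{d+1}\Big)\sum_{i=0}^ep'_{t+d-1-i}\le p'_{t+d}+\sum_{i=0}^ep'_{t+d-1-i}=p_{t+d}-p_{t+d-e-2}.
\]
If $t\le d$, this is at most $p_{t+d}$. If $t\ge d+1$, it equals $p_{t+d}-p_{t-2}$, and adding $(d+2)n'\le p_{t-2}$ completes the induction.
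\end{proof}

\section{Off-grid min-max error bounds}\label{sec:minmax}

\subsection{From moments to Fourier data}

For a measure $\nu$ on $\qq$, let $\|\nu\|_*$ be the supremum of $|\nu(\phi)|$ over all $\phi:\qq\to\CC$ with $|\phi|\le1$ and $\operatorname{Lip}(\phi)\le1$.

\begin{lemma}\label{lem:compact}
Let $\Kk\subset\qq^\ell$ be a compact set of configurations such that any $A,B\in\Kk$ form a $t$-regular pair. Then
\[
\|\nu\|_*\lesssim\max_{|\alpha|\le t}|\nu(z^\alpha)|
\]
uniformly over $A,B\in\Kk$ and measures $\nu$ supported on $A\cup B$.
\end{lemma}

\begin{proof}
Otherwise there are $A_n\to A$ and $B_n\to B$ in $\Kk$, and measures $\nu_n$ on $A_n\cup B_n$ with $\|\nu_n\|_*=1$ whose moments of degree at most $t$ tend to zero. Group the points of $A_n$ and $B_n$ by their limits. A group with limit outside $A\cap B$ is a single point $x_n$, and $\nu_n$ has a term $c_n\delta_{x_n}$ there. A group with limit in $A\cap B$ consists of one $x_n\in A_n$ and one $y_n\in B_n$. On it we write $\nu_n$ as
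\[
c_n\delta_{x_n}+c_n'\,\frac{\delta_{y_n}-\delta_{x_n}}{\|y_n-x_n\|_\infty},
\]
omitting the second term if $x_n=y_n$. Each of these elementary measures has norm at most $1$, so the largest modulus of a coefficient is at least $1/(2\ell)$. Divide $\nu_n$ by this modulus, and pass to a subsequence along which the coefficients and the directions of $y_n-x_n$ converge. The limit is a nontrivial combination of evaluations on $A\cup B$ and first derivatives on $A\cap B$ that annihilates $\Pi_t$. This contradicts the regularity of $(A,B)$.
\end{proof}

The next two propositions follow the usual reduction of the min-max error to differences of signals \cite{Don92,DN15}. The first also uses a simple form of the near-orthogonality of clusters from \cite{BDGY21,DB26}.

\begin{proposition}\label{prop:upper}
Under the assumptions of Lemma~\ref{lem:compact}, there are $N_0,C_0$ such that $\EE(\Kk)\lesssim\srf^{\,t}\epsilon$ for $N\ge N_0$ and $\srf\ge C_0$.
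\end{proposition}

\begin{proof}
Let $f,g\in\Rr(\Kk,h)$ and $\beta:=Nh\le1$. Then $f-g$ is the sum of the images, under $z\mapsto r_i+hz$, of measures $\nu_i$ as in Lemma~\ref{lem:compact}. Put $E:=\sum_i\|\nu_i\|_*$, so that $\|f-g\|_h\le E$. Expand $e^{\imath\beta\langle\omega/N,z\rangle}$ in $z$ up to degree $t$. The remainder and its gradient are $O(\beta^{t+1})$ on $\qq$, uniformly in $\omega\in\Gg_N$. Hence
\[
\hat f-\hat g=\sum_{i=1}^M\sum_{|\alpha|\le t}\frac{(\imath\beta)^{|\alpha|}}{\alpha!}\,\nu_i(z^\alpha)\,\psi_{i,\alpha}+O(\beta^{t+1}E),\qquad\psi_{i,\alpha}(\omega):=e^{\imath\langle\omega,r_i\rangle}(\omega/N)^\alpha .
\]
Consider the Gram matrix of the vectors $\psi_{i,\alpha}$ for the norm $\|\cdot\|_N$. Each entry is a product of $d$ univariate averages of modulus at most $1$. For two different clusters, one of these averages is $O(1/N)$, by summation by parts. Within one cluster, the entries are Riemann sums converging to $2^{-d}\int_{[-1,1]^d}\xi^{\alpha+\alpha'}d\xi$. So the Gram matrix tends to a positive definite matrix as $N\to\infty$. For $N\ge N_0$, Lemma~\ref{lem:compact} now gives constants $c,C>0$ such that
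\[
\|\hat f-\hat g\|_N\ge(c\beta^t-C\beta^{t+1})E\ge\tfrac c2\,\beta^t\,\|f-g\|_h\qquad\text{if }\beta\le c/(2C).
\]
Let $\varphi(y)$ be any $g\in\Rr(\Kk,h)$ with $\|\hat g-y\|_N\le\epsilon$. Such a $g$ exists for the data of any signal $f$ in the class. Then $\|\hat f-\hat g\|_N\le2\epsilon$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $A,B\in\Kk$ and $t\ge-1$. Let $\rho\ne0$ be a real measure that annihilates $\Pi_t$, with positive part supported on $A$ and negative part supported on $B$. Then $\EE(\Kk)\gtrsim\srf^{\,t+1}\epsilon$ for $\srf\ge1$, even if the amplitudes are required to be nonnegative.
\end{proposition}

\begin{proof}
Let $\rho_h$ be the image of $\rho$ under $z\mapsto r_1+hz$. By Taylor's formula, $\|\hat\rho_h\|_N\le C(Nh)^{t+1}$. Since $h\le1$, this map multiplies distances in $\qq$ by $h$, and testing against a tent function at one atom gives $\|\rho_h\|_h\ge c>0$. Let $f$ and $g$ be the positive and negative parts of $\epsilon\,C^{-1}(Nh)^{-t-1}\rho_h$. Both belong to $\Rr(\Kk,h)$, and the data $y=\hat f$ are within $\epsilon$ of both $\hat f$ and $\hat g$. Any estimate $\varphi(y)$ is at distance at least $\frac12\|f-g\|_h\gtrsim\srf^{\,t+1}\epsilon$ from one of them.
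\end{proof}

\subsection{Proof of the main theorem}

\subsubsection{Proof of the upper bound}
By \eqref{eq:q}, Theorem~\ref{thm:regular} applies with $t=q+1$. Let $D$ be its polynomial. If $D$ does not vanish on $\Kk$, then any two elements of $\Kk$ form a $(q+1)$-regular pair. Proposition~\ref{prop:upper} gives the first part of Theorem~\ref{thm:main}. \qed

\subsubsection{Proof of the lower bound}
If $q\le d$, apply Proposition~\ref{prop:lower} with $t=-1$ and a single atom. Otherwise put $t:=q-d-1\ge0$. Then $p_{t+d}=p_{q-1}<(d+2)\ell$, so Theorem~\ref{thm:balanced} gives a pair balanced for $\Pi_t$ with $\ell$ points in each half. After an affine map it lies in the interior of $\qq$. Let $W$ be the manifold of triples $(X,Y,\rho)$ given by Lemma~\ref{lem:deform}, taken so small that all the points stay in $\qq$.

Fix a probability measure on $W$ with a smooth density. The projections to $X$ and to $Y$ are submersions, so the laws of $X$ and $Y$ are absolutely continuous. Hence there is $\gamma>0$ such that every set of Lebesgue measure less than $\gamma$ has probability less than $1/2$ under each law. If $\Kk$ has measure greater than $1-\gamma$, some triple in $W$ therefore has both $X\in\Kk$ and $Y\in\Kk$. Proposition~\ref{prop:lower} gives $\EE(\Kk)\gtrsim\srf^{\,t+1}\epsilon=\srf^{\,q-d}\epsilon$. \qed

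\subsection{Clusters of minimal moment order}

We now take general position in the sense of \cite{DB26}. The upper bound below is a stable form of the known uniqueness criterion in degree $2\mu+1$, see \cite{MO20}.

\begin{theorem}\label{thm:moment}
Let $m:=\min\{t:p_t\ge\ell\}$, and let $\Kk\subset\qq^\ell$ be a compact set of configurations with $\mu=m$. Then $\EE(\Kk)\lesssim\srf^{2m+1}\epsilon$ for all sufficiently large $N$ and $\srf$. If, for some integer $J\ge2m+1$, the set $\Kk$ contains all configurations in $\qq\cap J^{-1}\ZZ^d$ with $\mu=m$, then also $\EE(\Kk)\gtrsim\srf^{2m+1}\epsilon$.
\end{theorem}

\begin{proof}
We show that any $A,B\in\Kk$ form a $(2m+1)$-regular pair. Let $F_z$ ($z\in A$) and $G_z$ ($z\in B$) be Lagrange polynomials in $\Pi_m$ for $A$ and $B$, and consider a relation on $\Pi_{2m+1}$ among the functionals of Definition~\ref{def:regular}. For $z\in A\setminus B$, choose $\lambda\in\Pi_1$ that vanishes at $z$ and nowhere on $B$. The polynomial
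\[
F_z\cdot\Big(1-\lambda\sum_{y\in B}G_y/\lambda(y)\Big)\in\Pi_{2m+1}
\]
equals $1$ at $z$, vanishes on the rest of $A\cup B$, and is singular on $A\cap B$. So the coefficient at $z$ is zero, and the same holds for $z\in B\setminus A$. For $z\in A\cap B$, the polynomials $\lambda F_zG_z$ with $\lambda\in\Pi_1$ have arbitrary value and gradient at $z$, and are singular on the rest of $A\cap B$. So the relation is trivial, and Proposition~\ref{prop:upper} applies.

For the lower bound, recall that $\{\alpha\in\ZZ_+^d:|\alpha|\le m\}$ is unisolvent for $\Pi_m$. Since $m+1\le\ell\le p_m$, it has a subset $A_0$ of $\ell$ points containing $0,e_1,\dots,me_1$, and $\mu(A_0)=m$. Then $A:=2A_0/J$ and $B:=(2A_0+e_1)/J$ belong to $\Kk$. The measure $\sum_{j=0}^{2m+1}(-1)^j\binom{2m+1}{j}\delta_{je_1/J}$ annihilates $\Pi_{2m}$, and Proposition~\ref{prop:lower} applies.
\end{proof}

As $\ell\to\infty$ we have $(2m+1)/q\to2(d+2)^{-1/d}$. This limit equals $1$ for $d=2$ and exceeds $1$ for every $d\ge3$. In the plane, minimal moment order thus gives the optimal exponent to leading order. In higher dimensions, a stronger genericity assumption reduces the exponent by a constant factor.

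\subsection{Towards exact exponents and efficient methods}

The upper bound of Theorem~\ref{thm:main} applies on a grid of step $h/J$, with $\Kk$ the set of grid configurations on which $D\ne0$. By the Schwartz--Zippel lemma, these make up a fraction $1-O(1/J)$ of all grid configurations. The lower bound is an off-grid statement. The nodes of our balanced pairs need not be rational, and we do not claim that bound on a fixed grid.

Three further questions remain. The first is the exact exponent between $q-d$ and $q+1$. The second is whether $2d+2$ can be replaced by $d+2$ in Theorem~\ref{thm:onesided}. By Theorem~\ref{thm:balanced} and Lemma~\ref{lem:deform}, it cannot be replaced by a smaller constant than $d+2$. The third is effectiveness: the polynomial $D$ and our constants are not explicit, and the estimator is a search over the whole class. For $d\ge3$ it would be of interest to find a tractable method that attains the exponent $q+O(d)$.

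\end{document}
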